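\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\title{Exact Bayesian Structure Discovery in Parallel\\ with Little or No Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact posterior probabilities of all edges in a Bayesian network with $n$ nodes and bounded
in-degree can be computed by dynamic programming (DP) in $O(n2^n)$ time. For $p=2^k$ processors,
the best known bounds are $O(n2^{n-k})$ time and space per processor, and they come from an
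algorithm whose processors exchange exponentially many values. We show that this exchange can be
removed. For any order modular prior, our algorithm computes the exact posteriors with no
communication except one final sum of $O(n^2)$ numbers. It takes $O(kn2^{n-k})$ time when
$k\le n^{1/3}$, and $2^{n-k+O(k^2/n)}n^{O(1)}$ time for $k$ up to a constant fraction of $n$.
We prove that the term $k^2/n$ is necessary for algorithms that add up independently computed
results. A second algorithm has the optimal running time $O(n2^{n-k})$, lowers the space to
$O(\sqrt{(k+\log n)/n}\,2^{n-k})$, and uses only $O(\sqrt{k+\log n})$ all-to-all exchanges.
Both algorithms are deterministic. They rest on a cover of the subset lattice by small cells of
constant average overlap. The first also uses a residue identity that counts every node order
exactly once.
\end{abstract}

\section{Introduction}

A Bayesian network (BN) describes the dependencies among $n$ random variables by a directed
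acyclic graph (DAG). When data are limited, many DAGs may be plausible, and it is useful to report
the posterior probability of each edge, averaged over all DAGs. This task is known as
\emph{structure discovery}. The related task of finding one best DAG is \emph{structure learning}.

\citet{friedman} proposed to organize the average by node orders. For order modular priors and
in-degree at most a constant $d$, the DP algorithms of \citet{sood} and \citet{koivisto} compute all
$n(n-1)$ edge posteriors exactly in $O(n2^n)$ time and space. Some related counting problems have
recently been solved in much less than $2^n$ time, including the permanent \citep{curticapean} and
the number of linear extensions of a poset \citep{tandon}. A general order modular prior, however,
is specified by $n2^{n-1}$ values, all of which enter the sum over orders. In this generality the
question is how to distribute the work, and how much memory and communication that requires.

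One line of research splits the DP into independent subproblems. The pairwise scheme of
\citet{parviainen} gives $2^k$ subproblems of cost $2^n(3/4)^kn^{O(1)}$ each. No messages are
needed, but the parallel efficiency is $(2/3)^k$, so $p$ processors give a speedup of only about
$p^{0.42}$. Other partial orders yield a time--space product of about $3.93^n$ \citep{kp}.
Recently, \citet{ameli} and \citet{dallant} replaced partial orders by general set systems, and the
former obtained the product $3.1861^n$ for optimization problems. These schemes may cover an order
many times. Repetition does not change a maximum, but it changes a sum, and the extension to sums
by \citet{dallant} requires set systems with additional structure. Their analyses also suppress
factors $2^{o(n)}$, which can exceed the number of processors.

A second line of research distributes a single DP table. \citet{tamada} and \citet{nikolova} did
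this for structure learning. The work closest to ours is the ParaREBEL algorithm of \citet{chen}
for structure discovery. Their main theorem gives, on a hypercube with $p=2^k$ processors,
\[
\text{time } O\big((d+1)n2^{n-k}+kn(n-k)^d\big)
\quad\text{and}\quad \text{space } O(n2^{n-k})
\]
per processor. The processors communicate throughout a pipeline of more than $2^{n-k}$ steps, and
the busiest one receives $\Omega(kn2^{n-k})$ values.\footnote{In their Algorithm~5, all $2^{n-k}$
subsets on processor $0\cdots0$ retrieve a value in each of the first $k$ iterations, and that
algorithm is called $n$ times. As written, ParaREBEL therefore also takes $\Omega(kn2^{n-k})$ time.
We compare our results with the stronger bound stated in their theorem.} Thus one approach loses
a power of $p$ in speedup, and the other depends on heavy communication.

In this paper we give two algorithms that avoid these costs. The first, \emph{SplitREBEL}, needs
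no communication before a final sum of $O(n^2)$ numbers. Its speedup is $\Omega(p/\log p)$ for
$2\le p\le 2^{n^{1/3}}$, and within a factor $O((\log\log n)^2)$ of this up to $p=2^{\sqrt n}$.
Beyond that point it loses a factor $2^{O(k^2/n)}$. We prove a matching lower bound
$2^{\Omega(k^2/n)}$, up to polynomial factors, for algorithms that add up independent results.
The second algorithm, \emph{SlabREBEL}, strengthens the theorem of \citet{chen} directly. It runs
in time $O(n2^{n-k})$, saves a factor $n^{3/2}/\sqrt{k+\log n}$ in space, and communicates in
$O(\sqrt{k+\log n})$ exchanges. Theorem~\ref{thm:main} gives the precise statements.

We use several known ideas. Constraining the DP mainly on its large middle levels is central to
the set-system constructions above. Splitting a zeta transform over subcubes is due to
\citet{bhkk}. Our simplest cover resembles the tribes function of \citet{benor} and the
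set-inclusion families of \citet{fomin}. Our cells come from the random shifts of \citet{mpx}.
The residue identity is a form of Hermite interpolation. Interpolating at many points to keep the
multiplicity at each point low also appears in multipoint evaluation \citep{bhargava}, and related
interpolation is used in recent subexponential counting algorithms \citep{openai}. We combine these
ideas into exact decompositions of the sum over orders with small overhead.

Section~2 recalls the sequential computation and fixes the model. Section~3 develops the two
algorithms and analyzes their cost. Section~4 proves the lower bound, and Section~5 concludes.

\section{Exact Bayesian Structure Discovery in Bayesian Networks}

Let $V=\{1,\dots,n\}$ index the variables and let $D$ be the data. For a linear order $\prec$ on
$V$, let $L_v$ be the set of predecessors of $v$. An \emph{order modular prior} assigns the weight
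$\prod_v q_v(L_v)\rho_v(G_v)$ to an order together with parent sets $G_v\subseteq L_v$ of size at
most $d$. The nonnegative functions $q_v$ and $\rho_v$ are arbitrary. We write $S+v$ for
$S\cup\{v\}$, and logarithms have base 2.

\subsection{Computing Posterior Probabilities for All Edges}

As usual, the marginal likelihood is assumed to factor over the nodes. Let $B_v(G)$ be the product
of $\rho_v(G)$ and the local marginal likelihood of $v$ with parent set $G$. The letter $G$ always
denotes a set of size at most $d$. Put
\[
A_v(S)=q_v(S)\sum_{G\subseteq S}B_v(G)\qquad(v\notin S).
\]
The \emph{lattice} is the directed graph on the subsets of $V$ with an arc $S\to S+v$ of weight
$A_v(S)$. Its paths from $\emptyset$ to $V$ correspond to the orders. The weight of a path is the
product of its arc weights. Let $F(S)$ be the total weight of the paths from $\emptyset$ to $S$,
and $R(S)$ that of the paths from $S$ to $V$. Define
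\begin{equation}\label{eq:gamma}
\Gamma_v(G)=\sum_{S:\,G\subseteq S\subseteq V-\{v\}}F(S)\,q_v(S)\,R(S+v)
=\sum_{\prec:\,G\subseteq L_v}q_v(L_v)\prod_{u\ne v}A_u(L_u).
\end{equation}
Then \citep{koivisto}
\begin{equation}\label{eq:joint}
P(u\to v,D)=\sum_{G\ni u}B_v(G)\Gamma_v(G),\qquad P(D)=\sum_G B_1(G)\Gamma_1(G).
\end{equation}
We assume $P(D)>0$. The posterior of $u\to v$ is the ratio of these two numbers.

We use two transforms on a ground set $Q$. The \emph{truncated upward zeta transform} takes values
$a(G)$ and returns $\sum_{G\subseteq S}a(G)$ for all $S\subseteq Q$. The \emph{truncated downward
zeta transform} takes values $a(S)$ and returns $\sum_{S\supseteq G}a(S)$ for all $G\subseteq Q$.
For constant $d$, each takes $O(2^{|Q|})$ time and space \citep{sood,koivisto}.

\subsection{Model of Computation}

We count costs as \citet{chen} do. A word holds a real number or an $O(n)$-bit index, and
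operations on words take unit time. Every processor can evaluate any $B_v(G)$ or $q_v(S)$ in
constant time. Hidden constants may depend on $d$, and we assume that $n$ is sufficiently large.

The $p=2^k$ processors form a hypercube, and sending a word to a neighbor takes unit time. In an
\emph{exchange}, each processor sends a message to each other processor. If the longest message
has $y$ words, we say that the exchange has \emph{traffic} $py$. Routing the messages one
dimension at a time takes $O(kpy)$ time and $O(py)$ space per processor.

Both sums in Eq.~(\ref{eq:joint}) are linear in $\Gamma$. It therefore suffices for the processors
to compute tables that add up to $\Gamma$. Each processor applies Eq.~(\ref{eq:joint}) to its own
table, and the resulting $n(n-1)+1$ numbers are added over the hypercube in $O(kn^2)$ time. We call
this step the \emph{final sum}.

\section{Parallel Algorithm}

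We divide the computation into jobs, each of which runs the DP on a small part of the lattice.
Section~3.1 shows how to execute one job. Section~3.2 constructs independent jobs, first in a
simple case and then in general. Section~3.3 treats jobs that communicate occasionally, and
Section~3.4 collects the bounds.

Throughout, $\gamma>0$ is a sufficiently small absolute constant, and $s$ is an integer with
$\max\{k,1\}\le s\le 2\gamma n$. The parameter $s$ controls the size of a job.

\subsection{Dynamic Programming on Part of the Lattice}

Fix $Q\subseteq V$ of size $k+\lceil(d+2)\log n\rceil$, enlarged by one node if necessary so that
$U=V-Q$ has even size $N$. The \emph{block} of $T\subseteq U$ consists of the $2^{|Q|}$ sets $S$
with $S\cap U=T$. Its \emph{level} is $|T|$. The path of an order visits the blocks of a
\emph{chain}
\[
\emptyset=T_0\subset T_1\subset\dots\subset T_N=U.
\]
We keep each block whole, which allows both zeta transforms to be done locally.

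\begin{definition}
A \emph{job} over the ring $\mathbb{R}[x]/(x^m)$ consists of a family $\cF\subseteq 2^U$ and
multipliers $\chi(T,v)$ in this ring, with $\chi(T,v)=1$ for $v\in Q$. Its graph is the part of the
lattice induced by the blocks of $\cF$, where the arc $S\to S+v$ has weight
$A_v(S)\chi(S\cap U,v)$. A job may omit the arcs inside the blocks of one level. Every vertex has a
source value and a sink value in the ring.
\end{definition}

Unless stated otherwise, $m=1$, all multipliers are 1, the only nonzero source value is 1 at
$\emptyset$, and the only nonzero sink value is 1 at $V$. Let $F^*(S)$ be the total weight of the
job's paths ending at $S$, each multiplied by the source value at its start. Let $R^*(S)$ be the
total weight of its paths starting at $S$, each multiplied by the sink value at its end. Paths of
length zero are included. The job's \emph{contribution} is the table
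\begin{equation}\label{eq:contrib}
\Gamma^*_v(G)=[x^{m-1}]\sum_{S\supseteq G}F^*(S)\,q_v(S)\,\chi(S\cap U,v)\,R^*(S+v),
\end{equation}
where the sum runs over the job's arcs $S\to S+v$, and $[x^{m-1}]$ extracts a coefficient.

\begin{lemma}\label{lem:job}
Suppose that $\cF$ is given as a sorted list and each multiplier is computable in $O(m^2n^2)$ time.
Then $F^*$, $R^*$ and $\Gamma^*$ can be computed in time $O(m^2n2^{|Q|}|\cF|)$ and space
$O(m2^{|Q|}(|\cF|+n))$.
\end{lemma}

\begin{proof}
Fix $T\in\cF$ and $v\notin T$. Scan the $O(n^d)$ parent sets of $v$. Whenever
$G\cap U\subseteq T$, add $B_v(G)$ to an entry indexed by $G\cap Q$. An upward transform on $Q$,
followed by multiplication by $q_v$, gives $A_v$ on the whole block. This costs
$O(n^d+2^{|Q|})=O(2^{|Q|})$. We keep these values only while the block is being processed.

To obtain $F^*$, visit the blocks, and the sets inside each block, in increasing numerical order,
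and push values along outgoing arcs. To obtain $R^*$, use the reverse order and pull values along
the same arcs. A block has $O(n2^{|Q|})$ outgoing arcs, each costing $O(m^2)$. Since
$2^{|Q|}\ge n^2$, this also pays for the multipliers and for locating neighboring blocks by binary
search.

Finally, for each $T$ and $v$, evaluate the terms of Eq.~(\ref{eq:contrib}) on the block, using
zero for absent arcs, and apply a downward transform on $Q$. For every $G$ with
$G\cap U\subseteq T$, add the result at $G\cap Q$ to $\Gamma^*_v(G)$. We store $F^*$, $R^*$, the
arc weights of one block, and $O(n^{d+1})$ accumulators.
\end{proof}

In every job below, membership of $T$ in $\cF$ depends only on $|T|$ and $T\cap W$, for some
$W\subseteq U$ with $|W|\le N/2$. Given a table of the allowed pairs, we can find $|\cF|$ in time
$2^{N/2}n^{O(1)}$ and list $\cF$ in sorted order in $O(n^2|\cF|)$ further time. The last term is
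within the bound of Lemma~\ref{lem:job}.

We call the construction of these tables, the scans through them, and the assignment of jobs to
processors the \emph{set-up}. It is deterministic and independent of the data, so each processor
can repeat it alone. There will be $2^{O(s)}$ jobs, and the set-up will cost
$2^{N/2+O(s)+o(n)}$ time and space. This is $O(2^{3n/4})$ for small $\gamma$, which is dominated by
all the bounds that follow.

\subsection{Algorithm without Communication}

By the second form of Eq.~(\ref{eq:gamma}), it suffices to construct jobs in which every order
receives total coefficient one.

\subsubsection{The Case $s\le n^{1/3}$}

\begin{lemma}\label{lem:simple}
If $s\le n^{1/3}$, there are $O(s2^s)$ jobs with $m=1$, each with $|\cF|\le 3\cdot2^{N-s}$, whose
contributions add up to $\Gamma$.
\end{lemma}

\begin{proof}
Fix $W\subseteq U$ of size $M=N/2\ge n/4$. Call $X\subseteq W$ large if $|X|\ge M/2-\sqrt{sM}$.
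By Hoeffding's inequality, at most an $e^{-2s}$ fraction of the subsets of $W$ are not large. A
random $s$-subset of $W$ lies in a given large $X$ with probability at least
\[
\Big(\frac{|X|-s}{M}\Big)^s\ge 2^{-s}\big(1-4\sqrt{s/M}\big)^s
\ge 2^{-s}e^{-8s^{3/2}/\sqrt M}\ge e^{-16}2^{-s}.
\]
Choose $s$-subsets $K_1,\dots,K_t$ of $W$, where $t=\lceil e^{16}s2^s\rceil$, so that each lies in
as many still uncovered large sets as possible. Exhaustive search does this in time
$2^{N/2+o(n)}$. At most an $e^{-s}$ fraction of the large sets remain uncovered. Hence the family
$\cD$ of subsets of $U$ containing no $K_i$ has size at most $2\cdot2^{N-s}$.

Job $i$ has the family $\cD\cup\{T:K_i\subseteq T\}$. On a step $T\to T+v$ that leaves $\cD$, its
multiplier is 1 if $i$ is the least index with $K_i\subseteq T+v$, and 0 otherwise. Every chain
leaves $\cD$ exactly once. That step selects one index $i$, and all later sets in the chain contain
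$K_i$. So the order has coefficient one in job $i$ and zero in all other jobs.
\end{proof}

For larger $s$, this argument loses a factor $e^{\Theta(s^{3/2}/\sqrt n)}$, because it commits to
a job far below the middle level. We next commit at the middle level itself.

\subsubsection{Covering the Lattice by Cells}

Levels far from the middle are small, so a job can afford a larger share of them. To measure this,
put $\psi(\ell)=\lceil j^2/(4N)\rceil$, where $j=|\ell-N/2|$. We have
\[
\binom N\ell\Big/\binom N{N/2}=\prod_{i=1}^j\Big(1-\frac{2i-1}{N/2+i}\Big)\le e^{-j^2/N}.
\]
Since $\binom N{N/2}\le 2^N/\sqrt N$ and $(\ln16)/4<0.7$, it follows that
\begin{equation}\label{eq:binom}
\binom N\ell16^{\psi(\ell)}\le\frac{16\cdot2^N}{\sqrt N}\,e^{-0.3j^2/N},
\qquad \sum_{T\subseteq U}16^{\psi(|T|)}=O(2^N).
\end{equation}
From now on let $h=128s$.

\begin{lemma}\label{lem:cells}
Let $W\subseteq U$ with $h\le|W|\le N/2$, and let $\omega(0),\dots,\omega(N)$ be positive weights.
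In time $2^{|W|+3h}n^{O(1)}$ we can tabulate functions $\Delta_c:2^U\to[0,h]$, for
$c\in\{-1,1\}^h$, that depend only on $T\cap W$ and have the following properties. For
$\beta\ge0$, define the \emph{cell} $\cC_c(\beta)=\{T:\Delta_c(T)\le\beta+\psi(|T|)\}$.
\begin{enumerate}
\item[(i)] Every $T$ has $\Delta_c(T)=0$ for some $c$. We call the first such $c$ the
\emph{label} of $T$.
\item[(ii)] $|\Delta_c(T)-\Delta_c(T')|\le\lambda\,|(T\triangle T')\cap W|$, where
$\lambda=256\sqrt{h/|W|}$.
\item[(iii)] $|\cC_c(\beta)|=O(4^\beta2^{N-2s})$ for every $c$.
\item[(iv)] $\sum_c\sum_{T\in\cC_c(\beta)}\omega(|T|)\le
13\cdot4^\beta\sum_{T\subseteq U}\omega(|T|)4^{\psi(|T|)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=\lfloor\sqrt{|W|/h}\rfloor$, and choose disjoint sets $Y_1,\dots,Y_h\subseteq W$ of size
$b^2$. For shifts $g_c\in\{0,\dots,h\}$ to be fixed later, define
\[
y_i(T)=\frac{2|T\cap Y_i|-b^2}{b},\qquad
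\phi_c(T)=g_c+32\sum_{i=1}^hc_iy_i(T),\qquad
\delta_c(T)=\max_{c'}\phi_{c'}(T)-\phi_c(T),
\]
and let $\Delta_c=\min\{h,\delta_c\}$. Property (i) is immediate. Changing the membership of one
node changes each $\phi_c$ by at most $64/b$, and hence each $\Delta_c$ by at most
$128/b\le\lambda$. This proves (ii). For the other two properties we use
\begin{equation}\label{eq:indicator}
\mathbf 1[T\in\cC_c(\beta)]\le4^{\beta+\psi(|T|)-\Delta_c(T)}.
\end{equation}

For (iii), fix $c$ and let $T$ be uniformly random. The $y_i$ are independent and symmetric, with
$\E y_i^2=1$ and $\E y_i^4\le3$. The Paley--Zygmund inequality gives $\Pr[y_i^2\ge1/4]\ge3/16$, so
$\Pr[c_iy_i\le-1/2]\ge3/32$. Let $H$ count the indices with $c_iy_i\le-1/2$. Reversing these
coordinates of $c$ shows that $\delta_c\ge32H-h$. As $\delta_c\ge0$, we get
\[
\E\,4^{-\delta_c}\le\E\,2^{-\delta_c/32}\le2^{h/32}\,\E\,2^{-H}
\le2^{h/32}(61/64)^h\le2^{-h/32}.
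\]
Thus $\sum_T16^{-\Delta_c(T)}\le2^N(2^{-h/32}+4^{-h})\le2^{N+1-4s}$. Now (iii) follows from
Eqs.~(\ref{eq:binom}) and (\ref{eq:indicator}) by the Cauchy--Schwarz inequality.

For (iv), first draw the shifts independently from the nonnegative integers with
$\Pr[g_c\ge a]=2^{-a}$. Fix $T$, $c$ and an integer $t\ge1$. Given the other shifts, the event
$\delta_c(T)\le t$ has the form $g_c\ge\xi$ for a real $\xi$. If $g_c\ge\xi+t+1$, then $c$ is the
unique maximizer of $\phi_c(T)$. Moreover, $\Pr[g_c\ge\xi]\le2^{t+1}\Pr[g_c\ge\xi+t+1]$. There is
at most one unique maximizer, so
\[
\sum_c\Pr[\delta_c(T)\le t]\le2^{t+1}.
\]
Summing a geometric series gives
\[
4^{-\Delta_c(T)}\le\eta_c(T):=4^{-h}+3\sum_{t=1}^h4^{-t}\,\mathbf 1[\delta_c(T)\le t].
\]
The second term, summed over $c$, has expectation at most 6. Now condition on all shifts being at
most $h$, an event of probability at least $1/2$. The shifts remain independent, and
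$\E\sum_c\eta_c(T)\le1+12=13$. Hence some choice of shifts satisfies
\[
\sum_T\omega(|T|)4^{\psi(|T|)}\sum_c\eta_c(T)\le13\sum_T\omega(|T|)4^{\psi(|T|)},
\]
which implies (iv) by Eq.~(\ref{eq:indicator}).

We find such shifts by the method of conditional expectations. Group the terms on the left by
$T\cap W$. For each value of $g_c$, the probability that $\delta_c(T)\le t$ is a product of
$2^h-1$ probabilities, each involving one other shift. A conditional expectation therefore costs
$2^{|W|+2h}n^{O(1)}$, and we need $(h+1)2^h$ of them.
\end{proof}

\subsubsection{Counting Every Order Once}

By property (ii), a chain stays in the cell of its middle set if it adds few nodes of $W$ near the
middle. No single $W$ works for all chains. We therefore use several disjoint groups, at least one
of which works for any given chain. The difficulty is that several groups may work, and recording
which ones do would multiply the size of the DP. We avoid this record by giving the groups signed
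coefficients that sum to one.

\begin{lemma}\label{lem:general}
There are $m=O(\log\log h)$, $\beta=O(1+s^2/n)$ and $O(s2^h)$ jobs over $\mathbb{R}[x]/(x^m)$ whose
contributions add up to $\Gamma$. Their families have total size $O(s4^\beta2^N)$, and each has
size $O(4^\beta2^{N-2s})$.
\end{lemma}

\begin{proof}
Put
\[
r=\min\{2^{30}h,\lfloor N/h\rfloor\},\qquad
J=\big\lceil2^{15}\sqrt{hN/r}\,\big\rceil,\qquad
\beta=\lceil J^2/(4N)\rceil.
\]
Then $r\ge2$, $J\ge\sqrt N$ and $\beta=O(1+h/r)=O(1+s^2/n)$. Choose disjoint groups
$W_1,\dots,W_r\subseteq U$ of size $\lfloor N/r\rfloor$. Apply Lemma~\ref{lem:cells} to each $W_i$
with $\omega\equiv1$, obtaining functions $\Delta_{i,c}$, cells $\cC_{i,c}(\beta)$ and $i$-labels.
Since $\lfloor N/r\rfloor\ge N/(2r)$, the constant $\lambda$ in (ii) satisfies
\begin{equation}\label{eq:lambda}
19\lambda/r\le2^{13}\sqrt{h/(rN)}\le J/(4N).
\end{equation}

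\emph{Ticks.} The \emph{distance} of a step of a chain is the larger of the distances of its two
levels from $N/2$. Let $\tau_a=2^{2^a+a-1}$, so that $\tau_0=1$ and
$\tau_{a+1}/\tau_a^2=2^{2-a}$. Let $\nu=O(\log\log h)$ be the least integer with
$\tau_\nu^2\ge4h$. Band 0 consists of the distances in $(0,J\tau_1]$. For $1\le a<\nu$, band $a$
consists of those in $(J\tau_a,J\tau_{a+1}]$. Put $\theta_a=J\tau_a^2/(r\nu)$. A step $T\to T+v$ in
band $a$ with $v\in W_i$ gives group $i$
\[
\lfloor(|T\cap W_i|+1)/\theta_a\rfloor-\lfloor|T\cap W_i|/\theta_a\rfloor
\]
\emph{ticks}. Other steps give no ticks. This number depends only on $T$ and $v$.

Fix a chain, and let $e_i$ be the total number of ticks of group $i$. The steps in one band on one
side of the middle are consecutive, so their ticks telescope. If they add $w$ nodes of $W_i$, the
number of ticks they give to group $i$ differs from $w/\theta_a$ by less than one. Therefore
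\begin{equation}\label{eq:ticks}
\sum_{i=1}^re_i\le2\sum_{a<\nu}\Big(\frac{J\tau_{a+1}}{\theta_a}+r\Big)\le18r\nu.
\end{equation}
Set $m=18\nu+1$.

\emph{Few ticks keep a chain in one cell.} Suppose that $e_i<m$, and let $c$ be the $i$-label of
$T_{N/2}$. We claim that the whole chain lies in $\cC_{i,c}(\beta)$. This is clear for $T_{N/2}$.
Let $T$ be a set of the chain whose level is at distance $j\ge1$ from $N/2$. If $j>J\tau_\nu$, then
$\psi(|T|)\ge h\ge\Delta_{i,c}(T)$. Otherwise $j$ lies in some band $a$, and
$\tau_a^2\le1+j^2/J^2$. Summing over the bands $0,\dots,a$ on the side of $T$ gives
\[
|(T\triangle T_{N/2})\cap W_i|\le(e_i+\nu)\theta_a\le\frac{19}{r}\Big(J+\frac{j^2}{J}\Big).
\]
By (ii) and Eq.~(\ref{eq:lambda}), $\Delta_{i,c}(T)\le(J^2+j^2)/(4N)\le\beta+\psi(|T|)$, as
claimed.

\emph{Coefficients.} For the fixed chain, consider the rational function
\[
f(z)=z^{\,rm-1-\sum_le_l}\prod_{l=1}^r(z-l)^{e_l-m}.
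\]
By Eq.~(\ref{eq:ticks}), it has no pole at 0. Since $zf(z)\to1$ as $z\to\infty$, its residues
$\sigma_1,\dots,\sigma_r$ at $1,\dots,r$ add up to one. Substituting $z=i+x$ gives
\begin{equation}\label{eq:residue}
\sigma_i=[x^{m-1}]\ \alpha_i(x)\prod_{l=1}^r\Big(\frac{x+i-l}{x+i}\Big)^{e_l},
\qquad
\alpha_i(x)=\frac{(x+i)^{rm-1}}{\prod_{l\ne i}(x+i-l)^m}.
\end{equation}
All denominators are invertible modulo $x^m$. The product is divisible by $x^{e_i}$, so
$\sigma_i=0$ whenever $e_i\ge m$.

\emph{Jobs.} The family of job $(i,c)$ is $\cC_{i,c}(\beta)$ without the sets of level $N/2$ whose
$i$-label differs from $c$. Its source value at $\emptyset$ is $\alpha_i(x)$. A step that gives $e$
ticks to group $l$ has multiplier $((x+i-l)/(x+i))^e$, which we compute by repeated squaring. By
Eq.~(\ref{eq:residue}), every order whose chain lies in the family has coefficient $\sigma_i$ in
the job's contribution.

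If $e_i<m$, the chain lies in the family of $(i,c)$ for exactly one $c$. If $e_i\ge m$, then
$\sigma_i=0$. In both cases the jobs of group $i$ together give the order the coefficient
$\sigma_i$. Its total coefficient is thus $\sum_i\sigma_i=1$. The size bounds follow from (iii),
(iv), Eq.~(\ref{eq:binom}) and $r=O(s)$.
\end{proof}

\subsubsection{Overall Algorithm: SplitREBEL}

Algorithm~\ref{alg:split} combines these steps. We assign jobs \emph{greedily}, giving each in turn
to a processor with the least load so far. The largest load is then at most the average load plus
the load of the largest job.

\begin{algorithm}[ht]
\caption{SplitREBEL, as executed by each processor}\label{alg:split}
\begin{algorithmic}[1]
\State Construct the jobs of Lemma~\ref{lem:simple} if $s\le n^{1/3}$, and those of
Lemma~\ref{lem:general} otherwise.
\State Compute the greedy assignment, taking $|\cF|$ as the load of a job.
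\For{each job assigned to this processor}
\State List its family and compute $\Gamma^*$ by Lemma~\ref{lem:job}.
\State Add $\Gamma^*$ to a local table and release the job's memory.
\EndFor
\State Apply Eq.~(\ref{eq:joint}) to the local table and take part in the final sum.
\State Return $P(u\to v,D)/P(D)$ for all $u\ne v$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm with Few Exchanges: SlabREBEL}

If the processors may communicate occasionally, we can relabel a chain before it leaves its cell.
One group is then enough, and the work increases by only a constant factor. Let $k\le\gamma n$ and
$s=k+\lceil\log n\rceil$. Fix $W\subseteq U$ of size $N/2$, so that
$\lambda=256\sqrt{2h/N}\le1$.

\subsubsection{Checkpoints and Jobs}

Define
\[
j_0=0,\qquad j_{a+1}=j_a+\big\lfloor(1+\psi(N/2+j_a))/\lambda\big\rfloor,
\]
and stop at the first $j_a$ with $\psi(N/2+j_a)\ge h$. The last term is at most
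$2\sqrt{hN}+h/\lambda\le3\sqrt{hN}<N/2$. The levels $N/2\pm j_a$ are the \emph{checkpoints}.

Each increment is at least $(1+\psi(N/2+j_a))/(2\lambda)$. Thus at most $1+2\lambda\sqrt N$ terms
lie below $\sqrt N$, and at most $1+8\lambda\sqrt N\,2^{-i}$ lie in
$[2^i\sqrt N,2^{i+1}\sqrt N)$. Only $O(\log h)$ values of $i$ occur, and
$\lambda\sqrt N=O(\sqrt h)$. Hence there are $O(\sqrt s)$ checkpoints.

Let $\omega(\ell)=\kappa:=\lceil\sqrt{N/s}\,\rceil$ at checkpoints, and $\omega(\ell)=1$ elsewhere.
Eq.~(\ref{eq:binom}) gives
\begin{equation}\label{eq:weight}
\sum_T\omega(|T|)4^{\psi(|T|)}=O(2^N)+O\big(\sqrt s\,\kappa\,2^N/\sqrt N\big)=O(2^N).
\end{equation}
Apply Lemma~\ref{lem:cells} with these weights. The checkpoints divide $[0,N]$ into closed
intervals, which we call \emph{slabs}. For a slab $[\ell,\ell']$ and a label $c$, create a job whose
family consists of the sets of $\cC_c(1)$ with levels in the slab, without the sets of level $\ell$
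whose label differs from $c$. Unless $\ell'=N$, the job omits the arcs inside the blocks of level
$\ell'$. In this way every lattice arc is associated with exactly one slab.

\begin{lemma}\label{lem:slab}
For every chain and every slab $[\ell,\ell']$, the sets $T_\ell,\dots,T_{\ell'}$ lie together in
the family of exactly one job of that slab.
\end{lemma}

\begin{proof}
The only candidate is the job of the label $c$ of $T_\ell$. In the two outer slabs,
$\psi\ge h\ge\Delta_c$ everywhere. In a slab between the distances $j_a$ and $j_{a+1}$, property
(ii) gives $\Delta_c(T)\le\lambda(j_{a+1}-j_a)\le1+\psi(N/2+j_a)\le1+\psi(|T|)$ for each of these
sets $T$.
\end{proof}

\subsubsection{Forward and Backward Passes}

For $S$ in a block at a checkpoint, let $F^{\mathrm{in}}(S)$ be the total weight of the paths from
$\emptyset$ to $S$ whose last arc adds a node of $U$. We store $F^{\mathrm{in}}(S)$ and $R(S)$ on
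the processor named by the membership in $S$ of the first $k$ nodes of $Q$. Every checkpoint block
is thus divided equally among all processors.

The \emph{load} of a job is now $\sum_{T\in\cF}\omega(|T|)$, and the jobs of each slab are assigned
greedily. A job uses $F^{\mathrm{in}}$ on level $\ell$ as its source values and $R$ on level
$\ell'$ as its sink values. The first slab uses the default source, and the last slab uses the
default sink.

The forward pass visits the slabs in increasing order. Each processor fetches the source values of
its jobs and computes $F^*$. It then sends the values on the upper checkpoint to their owners, who
add them up. By Lemma~\ref{lem:slab} and induction, the sums equal $F^{\mathrm{in}}$.

The backward pass visits the slabs in decreasing order. Each processor fetches source and sink
values, recomputes $F^*$, and computes $R^*$ and $\Gamma^*$. By Lemma~\ref{lem:slab}, $R^*=R$ on
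the job's blocks of level $\ell$, and these values are sent to their owners. The same lemma shows
that, for each order and each $v$, the corresponding term of Eq.~(\ref{eq:gamma}) occurs in exactly
one contribution: that of the job covering the order in the slab where $v$ is added. So the
contributions add up to $\Gamma$, and the final sum completes the algorithm.

\subsection{Time and Space Complexity}

Consider SplitREBEL. If $s\le n^{1/3}$, each processor has load $O(s2^{N-k})$ by
Lemma~\ref{lem:simple}. Lemma~\ref{lem:job} then gives time $O(sn2^{n-k})$ and space $O(2^{n-s})$.
Otherwise the load is $O(s4^\beta2^{N-k})$ by Lemma~\ref{lem:general}. The time is
$O(m^2s4^\beta n2^{n-k})$ and the space is $O(m4^\beta2^{n-2s})$. For small $\gamma$, both $m$ and
$4^\beta$ are $O(2^{s/2})$, so the space is again $O(2^{n-s})$.

Next consider SlabREBEL. Each level lies in at most two slabs. By property (iv) and
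Eq.~(\ref{eq:weight}), the total load of all jobs is $O(2^N)$. By (iii), each job has load
$O(\kappa2^{N-2s})$. If $\Lambda_a$ is the largest processor load in slab $a$, then
\[
\sum_a\Lambda_a=O(2^{N-k})+O\big(\sqrt s\,\kappa\,2^{N-2s}\big)=O(2^{N-k}).
\]
The local computation therefore takes $O(n2^{n-k})$ time.

In slab $a$, the jobs of one processor use at most $\Lambda_a/\kappa$ checkpoint blocks, counted
with repetition. Requests, replies and results need $O(1)$ exchanges, with messages of
$O(2^{|Q|-k}\Lambda_a/\kappa)$ words. The total traffic is thus
$O(2^{n-k}/\kappa)=O(\sqrt{s/n}\,2^{n-k})$. Routing costs a further factor $k$, and locating a
stored block costs $O(n)$ per request. Both fit in the time bound. By Eq.~(\ref{eq:binom}), the
checkpoints occupy $O(\sqrt{s/n}\,2^{n-k})$ words per processor. The message buffers and the
$O(2^{n-2s})$ words of the current job fit in the same space.

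Finally, let $\gamma n<k\le n-(d+4)\log n$. Here it suffices to combine blocks with the hypercube
pipeline of \citet{nikolova}. Take $|Q|=\lceil(d+2)\log n\rceil$, which is all that the proof of
Lemma~\ref{lem:job} needs. Assign each block to a processor according to $k$ fixed coordinates of
$U$. A processor whose name has $i$ ones handles its $t$-th block, in numerical order, at step
$t+i$. All predecessors of that block are then complete, and they lie on this processor or its
neighbors. The backward pass reverses the schedule. There are $O(2^{N-k}+k)$ steps of cost
$O(n2^{|Q|})$, including messages. Since $2^{N-k}\ge n$, the time is $O(n2^{n-k})$ and the space is
$O(2^{n-k})=O(\sqrt{k/n}\,2^{n-k})$.

Together, these estimates prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that, for every constant $d$ and every order modular
prior, all $n(n-1)$ edge posteriors can be computed exactly and deterministically on $2^k$
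processors within the following bounds per processor.
\begin{enumerate}
\item[(a)] For $k\le n-(d+4)\log n$, time $O(n2^{n-k})$ and space
\[
O\Big(\sqrt{(k+\log n)/n}\;2^{n-k}\Big).
\]
For $k\le\gamma n$, SlabREBEL attains these bounds with $O(\sqrt{k+\log n})$ exchanges, whose total
traffic is within the space bound.
\item[(b)] For every integer $s$ with $\max\{k,1\}\le s\le\gamma n$, SplitREBEL uses space
$O(2^{n-s})$ and no communication except the final sum. Its time is $O(sn2^{n-k})$ if
$s\le n^{1/3}$, and in general
\[
O\big(s(\log\log n)^2\,2^{O(s^2/n)}\,n2^{n-k}\big).
\]
\end{enumerate}
\end{theorem}

\section{A Lower Bound for Independent Jobs}

In SplitREBEL, as in the partial-order schemes, each processor reads a fixed part of the input and
the outputs are added. We show that every algorithm of this kind incurs the term $k^2/n$ in the
exponent, whatever the processors compute locally.

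We use the small-set expansion theorem \citep[Section~9.5]{odonnell}. Suppose that $Y$ and $Y'$ are
uniformly distributed subsets of $V$, and that the pairs of membership indicators are independent
across nodes and have correlation $\varrho\in[0,1]$. Then every family $\cF$ with
$|\cF|\le\mu2^n$, where $\mu\le1$, satisfies
$\Pr[Y\in\cF,\,Y'\in\cF]\le\mu^{2/(1+\varrho)}$.

\begin{theorem}\label{thm:lower}
Fix local scores with $B_v(\emptyset)>0$ for all $v$, and let $p=2^k$ with $1\le k\le n$. Suppose
that $\sum_\prec\prod_vA_v(L_v)=Z_1+\dots+Z_p$ for all positive values of the $q_v(S)$, where each
$Z_i$ is an arbitrary function of a fixed collection of at most $t$ of these values. Then
\[
t+1\ge2^{\,n-k+k^2/(54n)-2}.
\]
\end{theorem}

\begin{proof}
Let $\cF_i$ consist of $V$ and all sets $S$ such that $Z_i$ reads some $q_v(S)$. Put
$\mu=\max_i|\cF_i|/2^n$, so that $t+1\ge\mu2^n$. Fix an order, and take the mixed finite difference
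of the identity in the $n$ variables $q_v(L_v)$. The left side gives a nonzero result, while any
$Z_i$ that ignores one of these variables gives zero. Hence, for every order, some $\cF_i$ contains
all its prefixes.

Let $\epsilon=k/(9n)$, and give the nodes independent uniform times in $[0,1]$. Let $X$ and $Y$ be
the sets of nodes with times at most $(1-\epsilon)/2$ and $1/2$, respectively. Almost surely they
are prefixes of one order, so some $\cF_i$ contains both.

Let $Y'$ be a conditionally independent copy of $Y$ given $X$. Both are uniform, and
\[
\Pr[v\in Y\cap Y']=\frac{1-\epsilon}2+\frac{1+\epsilon}2\Big(\frac{\epsilon}{1+\epsilon}\Big)^2
=\frac1{2(1+\epsilon)}.
\]
This probability equals $(1+\varrho)/4$, so $2/(1+\varrho)=1+\epsilon$. Consequently
$\Pr[Y,Y'\in\cF_i]\le\mu^{1+\epsilon}$.

Let $\mathcal E$ be the event $n-2|X|\le\epsilon n+2\sqrt n$. Chebyshev's inequality gives
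$\Pr[\mathcal E]\ge3/4$. Each value of $X$ satisfying $\mathcal E$ has probability
\[
2^{-n}(1-\epsilon)^{|X|}(1+\epsilon)^{n-|X|}\le2^{-n}e^{\epsilon(n-2|X|)}
\le2^{-n}e^{2\epsilon^2n+1}.
\]
Conditioning on $X$ and applying the Cauchy--Schwarz inequality, we obtain
\[
\Pr[\mathcal E,\ X,Y\in\cF_i]^2\le\Pr[\mathcal E,\ X\in\cF_i]\,\Pr[Y,Y'\in\cF_i]
\le\mu^{2+\epsilon}e^{2\epsilon^2n+1}.
\]
A union bound over $i$ gives $(3/4)^2\le4^k\mu^{2+\epsilon}e^{2\epsilon^2n+1}$. Therefore
\[
\log\frac1\mu\le\frac{2k+3\epsilon^2n+3}{2+\epsilon}
\le k-\frac{k\epsilon}3+\frac32\epsilon^2n+\frac32
=k-\frac{k^2}{54n}+\frac32.\qedhere
\]
\end{proof}

Compare this with Theorem~\ref{thm:main}(b) for $s=k$. For general order modular priors,
independent jobs whose results are added can achieve time $2^{n-k}n^{O(1)}$ if and only if
$k=O(\sqrt{n\log n})$.

\section{Discussions and Conclusions}

We have shown that exact structure discovery can be divided among up to $2^{\sqrt n}$ processors
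that never exchange DP values, with a loss in speedup that is nearly logarithmic in their number.
With a few exchanges, the loss is constant, and the memory is well below that of ParaREBEL.
The case $k=0$ of Theorem~\ref{thm:main}(b) also trades space against time, a direction suggested
by \citet{chen}. One processor can work in space $O(2^{n-\sqrt{n\log n}})$ and time $2^nn^{O(1)}$.
For small constant $\epsilon>0$, it can work in space $O((2-\epsilon)^n)$ and time
$(2+O(\epsilon^2))^n$.

These results are asymptotic. The constants are large, and we have not implemented the algorithms.
The jobs of Lemma~\ref{lem:general} use signed coefficients, so a floating-point implementation
would need a separate error analysis. The other constructions combine only nonnegative scores.

Two questions remain open. We do not know whether the factor $k$ is necessary without
communication. Also, Theorem~\ref{thm:lower} relies on the generality of the prior. For the common
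choice $q_v\equiv1$ the input has polynomial size, and our results neither give nor exclude an
exact algorithm with total work $(2-\epsilon)^n$.

\end{document}
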